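# A Short Proof of Russak's Second Order Conditions for Problems with State Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Russak's second order theorem for control problems with state constraints $\psi^\alpha(t,x)\le 0$, integral constraints and end conditions. As in that theorem, the data are smooth, the optimal control is continuous, the solution is normal, $\psi_x f_u$ has full row rank along it, and the first order multipliers are given. These multipliers are shown to be unique once normalized, and the second variation to be non-negative on Russak's class of variations. The proof uses open-loop perturbations of the control, one linear differential equation, and one application of the implicit function theorem in finite dimensions.

**Contents**

1. Introduction
2. The Basic Problem and Its Multipliers
3. Normality
4. Two Preliminary Lemmas
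5. Proof of Statements (i) and (ii) of Theorem 3.1
6. Proof of the Inequality (10)
7. An Auxiliary Lemma

## 1. Introduction

Let $T=[t^0,t^1]$. An *arc* $a=(x,u,b)$ consists of a continuous state $x:T\to\mathbb R^N$, a piecewise continuous control $u:T\to\mathbb R^k$ and a parameter $b\in\mathbb R^r$, with $(t,x(t),u(t))$ and $b$ in given open sets. Put

$$I_\gamma(a)=g_\gamma(b)+\int_T L_\gamma(t,x,u)\,dt,\qquad \gamma=0,1,\dots,n .$$

The problem is to minimize $I_0$ subject to

$$\dot x=f(t,x,u),\tag{1a}$$

$$\psi^\alpha(t,x(t))\le 0\qquad(t\in T,\ 1\le\alpha\le m),\tag{1b}$$

$$I_\gamma(a)\le0\quad(1\le\gamma\le n'),\qquad I_\gamma(a)=0\quad(n'<\gamma\le n),\tag{1c}$$

$$x(t^c)=X^c(b)\qquad(c=0,1).\tag{1d}$$

Russak obtained first order conditions for this problem in [1], and second order conditions in Theorem 3.1 of [2]. His proof imbeds the solution in a family of arcs along which $\psi$ is prescribed exactly. This requires an implicitly defined nonlinear feedback, an implicitly defined initial state, and a lemma on the second derivatives of the resulting family.

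Later work treats more general problems, mostly by optimization in Banach spaces [4, 5, 6, 7]. The closest statement is the condition on radial critical directions in [8], obtained with Robinson's constraint qualification and measure multipliers. A variational approach through second order tangents is developed in [9] and, with separation theorems, in [10].

We prove Russak's theorem without prescribing $\psi$ exactly. A linear equation supplies a correction of order $\varepsilon^2$ which cancels the second order term of $\psi$ on the contact set and leaves a margin $\eta>0$. The margin absorbs the Taylor remainder, so the state constraint needs no further attention. It costs exactly $\eta$ times a fixed constant, and we let $\eta\to0$. No nonlinear feedback, metric regularity, separation theorem or measure theory enters the argument, and none of the lemmas of [2] is assumed.

Several ingredients are old. Parabolic variations satisfying strict inequalities appear in [11] and [9]. Correcting finitely many constraints by the variations that define normality is the method of Hestenes [3], also used in [2]. Lemma 4.1 is a version of Lemma 13.1 of [1], the functional in (14) is essentially that of [2], and the difference quotient of Section 7 comes from [2]. What we contribute is the explicit choice (15), which lets these suffice.

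## 2. The Basic Problem and Its Multipliers

Let $a_0=(x_0,u_0,b_0)$ be a solution. Set $\psi=(\psi^1,\dots,\psi^m)^\top$ and $\phi=\psi_t+\psi_xf$. Functions written with the argument $t$ alone, or with none, are evaluated along $a_0$. The following hypotheses are all among those of [2].

- The functions $f,L_\gamma,g_\gamma,X^c$ are of class $C^2$. The function $\psi$ is continuous with its $x$-derivatives through order three, and $\psi_t$ with its $x$-derivatives through order two.
- The control $u_0$ is continuous.
- The matrix $\phi_u(t)=\psi_x(t)f_u(t)$ has rank $m$ for all $t\in T$.

Thus $P=\phi_u^\top(\phi_u\phi_u^\top)^{-1}$ is continuous on $T$, and

$$\phi_uP=\psi_xf_uP=\mathrm{Id}.\tag{2}$$

We call a function *piecewise smooth* if it is continuous and has a piecewise continuous derivative. A *variation* is a triple $e=(\delta x,\delta u,\delta b)$ with $\delta u$ piecewise continuous, $\delta x$ piecewise smooth, and $\delta\dot x=f_x\delta x+f_u\delta u$. Write $\delta_e\psi=\psi_x\delta x$. Direct differentiation gives

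$$\frac{d}{dt}\,\delta_e\psi=\phi_x\delta x+\phi_u\delta u.\tag{3}$$

Let $S^\alpha=\{t:\psi^\alpha(t)=0\}$. The variation $e$ is *admissible* if, for each $\alpha$, $\delta_e\psi^\alpha\le0$ on a neighborhood of $S^\alpha$. Neighborhoods are always relative to $T$.

Consider numbers $\lambda_0,\dots,\lambda_n$, a row vector $K=(K^1,\dots,K^m)$, a $C^1$ row vector $p(t)$ with $N$ components, and a continuous row vector $\mu(t)$ with $m$ components. For piecewise smooth $h:T\to\mathbb R^m$ define

$$\ell(h)=Kh(t^0)+\int_T\mu\dot h\,dt,\tag{4}$$

and put

$$H=pf-\sum_{\gamma=0}^n\lambda_\gamma L_\gamma-\mu\phi,\qquad G(b)=\sum_{\gamma=0}^n\lambda_\gamma g_\gamma(b)+K\psi_x(t^0)X^0(b).\tag{5}$$

We call $(\lambda,K,p,\mu)$ a *set of multipliers* if it is not zero and

$$\dot p=-H_x,\qquad H_u=0\qquad\text{on }T,\tag{6a}$$

$$G_b+\big[p(t^c)X^c_b\big]_{c=0}^{c=1}=0,\tag{6b}$$

$$\lambda_\gamma=0\quad\text{if }1\le\gamma\le n'\text{ and }I_\gamma(a_0)<0,\tag{6c}$$

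$$\lambda_0\ge0,\qquad \ell(\delta_e\psi)\le0\quad\text{for every admissible }e.\tag{6d}$$

The theorem of [2] concerns the multipliers furnished by Theorem 6.1 of [1]. These have the properties (6), which we take in the form in which [2] quotes them. The last inequality is the first order inequality (155-2) of [1], written $\tilde\lambda_\rho J'_\rho\ge0$ in (27) of [2]. Formula (12) below converts one form into the other. The $N$ further multipliers listed in [2] are the components of $K\psi_x(t^0)$. We use nothing else from [1].

## 3. Normality

Let $A=\{\gamma\ge1:I_\gamma(a_0)=0\}$ and $\Omega=|A|+2N$. Define the $\Omega$-vector

$$J(a)=\Big((I_\gamma(a))_{\gamma\in A},\ \ X^0(b)-x(t^0),\ \ X^1(b)-x(t^1)\Big),\tag{7}$$

so that $J(a_0)=0$. Denote by $I'_\gamma(e)$ and $J'(e)$ the first variations at $a_0$.

The solution $a_0$ is *normal* if there are variations $e_1,\dots,e_\Omega$ such that

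$$\delta_{e_\omega}\psi^\alpha=0\ \text{ on a neighborhood of }S^\alpha\qquad\text{for all }\alpha,\omega,\tag{8a}$$

$$J'(e_1),\dots,J'(e_\Omega)\ \text{ are linearly independent.}\tag{8b}$$

The functionals of [2] differ from (7) only by signs and by added multiples of the components of $X^0(b)-x(t^0)$. This affects neither (8b) nor the class $Y$ below. The definition in [2] also imposes a condition at $t^0$, which we do not need. Hence every solution that is normal in the sense of [2] is normal here.

Given a set of multipliers, let $Y$ be the class of admissible variations $y=(\xi,v,z)$ such that, for all $\alpha$ and for $c=0,1$,

$$\delta_y\psi^\alpha(t^c)=0\quad\text{if }\mu_\alpha(t^c)\ne0,\tag{9a}$$

$$\delta_y\psi^\alpha(t)=0\quad\text{if }\mu_\alpha\text{ is constant on no neighborhood of }t,\tag{9b}$$

$$\delta_y\psi^\alpha(t^0)=0\quad\text{if }t^0\in S^\alpha,\tag{9c}$$

$$I'_\gamma(y)\le0\ \text{ for }\gamma\in A,\quad\text{with equality if }\gamma>n'\text{ or }\lambda_\gamma\neq0,\tag{9d}$$

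$$\xi(t^c)=X^c_bz.\tag{9e}$$

The second variation is

$$\begin{aligned}Q(y)={}&\Big(G_{bb}+\big[p(t^c)X^c_{bb}\big]_{c=0}^{c=1}\Big)[z,z]+K\psi_{xx}(t^0)[X^0_bz,X^0_bz]\\&-\int_T\big(H_{xx}[\xi,\xi]+2H_{xu}[\xi,v]+H_{uu}[v,v]\big)\,dt.\end{aligned}$$

This is the right side of (12) in [2]. There $X^c_{bb}$ is misprinted as $X^c_b$, as (51) of [2] shows.

**Theorem 3.1 (Russak).** *Under the hypotheses of Section 2, let $a_0$ be a normal solution. Then:*

*(i) every set of multipliers has $\lambda_0\ne0$;*

*(ii) any two sets of multipliers with $\lambda_0=1$ coincide;*

*(iii) for the multipliers with $\lambda_0=1$,*

$$Q(y)\ge0\qquad\text{for all }y\in Y.\tag{10}$$

## 4. Two Preliminary Lemmas

**Lemma 4.1.** *Every piecewise smooth $h:T\to\mathbb R^m$ equals $\delta_e\psi$ for some variation $e$.*

*Proof.* Solve the linear equation

$$\delta\dot x=f_x\delta x+f_uP(\dot h-\phi_x\delta x),\qquad\delta x(t^0)=f_u(t^0)P(t^0)h(t^0),$$

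and take $\delta u=P(\dot h-\phi_x\delta x)$, $\delta b=0$. By (2) and (3), $\delta_e\psi$ and $h$ have the same initial value and the same derivative. ∎

For a variation $e$, let $a[e]$ be the solution of (1a) with control $u_0+\delta u$, initial state $x_0(t^0)+\delta x(t^0)$ and parameter $b_0+\delta b$. Restrict $e$ to a finite dimensional space of variations. We apply the standard theorem on dependence of solutions on parameters [12, Chapter V] on each of the finitely many intervals where the controls are continuous. It shows that $a[e]$ is defined for small $e$, and that its state is of class $C^2$ in $e$, with derivatives jointly continuous in $(t,e)$. The derivative of $a[\,\cdot\,]$ at $0$ in the direction $e$ is $e$ itself.

By a *curve with tangent $y$* we mean a family $a_\varepsilon=(x_\varepsilon,u_\varepsilon,b_\varepsilon)=a[e(\varepsilon)]$, where $e(\varepsilon)$ is a $C^2$ path in such a space with $e(0)=0$ and $e'(0)=y$. Let $D$ and $D^2$ denote the first and second derivatives in $\varepsilon$ at $0$. Put

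$$\Psi_\varepsilon(t)=\psi(t,x_\varepsilon(t))=\psi(t^0,x_\varepsilon(t^0))+\int_{t^0}^t\phi(s,x_\varepsilon,u_\varepsilon)\,ds .$$

Differentiation under the integral sign shows that $D\Psi=\delta_y\psi$ and $D^2\Psi$ are piecewise smooth, and that $D$ and $D^2$ commute with $\ell$. Finally, define the row vector

$$\Lambda=\Big((\lambda_\gamma)_{\gamma\in A},\ \ K\psi_x(t^0)-p(t^0),\ \ p(t^1)\Big).\tag{11}$$

**Lemma 4.2.** *Suppose (6a)–(6c) hold. Then every variation $y=(\xi,v,z)$ satisfies*

$$\lambda_0I_0'(y)+\Lambda J'(y)+\ell(\delta_y\psi)=0.\tag{12}$$

*If also $\xi(t^0)=X^0_bz$, then along every curve with tangent $y$,*

$$\lambda_0D^2I_0+\Lambda D^2J+\ell(D^2\Psi)=Q(y).\tag{13}$$

*Proof.* Let $a=(x,u,b)$ satisfy (1a). Substitute (5) and use (6c) and $\int_T(\dot px+pf)\,dt=[px]_{t^0}^{t^1}$. This gives

$$\begin{aligned}\lambda_0I_0(a)+\Lambda J(a)+\ell\big(\psi(\cdot,x(\cdot))\big)={}&\Big\{G(b)+\big[p(t^c)X^c(b)\big]_{c=0}^{c=1}\Big\}\\&+K\Big\{\psi(t^0,x(t^0))-\psi_x(t^0)x(t^0)\Big\}\\&-\int_T\Big\{\dot px+H(t,x,u)\Big\}\,dt.\end{aligned}\tag{14}$$

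Each expression in braces has zero gradient at $a_0$: the first by (6b), the second by inspection, and the third by (6a). Hence, along a curve with tangent $y$, such as $a[\varepsilon y]$, the right side has first derivative zero. Its second derivative is the sum of the Hessians evaluated on $y$, which is $Q(y)$ when $\xi(t^0)=X^0_bz$. ∎

## 5. Proof of Statements (i) and (ii) of Theorem 3.1

By (8a), both $e_\omega$ and $-e_\omega$ are admissible. So (6d) shows that every set of multipliers satisfies

$$\ell(\delta_{e_\omega}\psi)=0,\qquad\omega=1,\dots,\Omega.$$

These conditions and (6a)–(6c) are linear in $(\lambda,K,p,\mu)$. Both (i) and (ii) therefore follow if their only solution with $\lambda_0=0$ is zero.

For such a solution, (12) gives $\Lambda J'(e_\omega)=0$ for all $\omega$, so $\Lambda=0$ by (8b). Thus all $\lambda_\gamma$ vanish, $p(t^1)=0$, and $K\psi_x(t^0)=p(t^0)$. Multiplying $H_u=0$ on the right by $P$ gives $\mu=pf_uP$, and then

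$$\dot p=-p\,(f_x-f_uP\phi_x),\qquad p(t^1)=0.$$

Hence $p=0$ and $\mu=0$. Finally, (2) gives $K=K\psi_x(t^0)f_u(t^0)P(t^0)=0$. ∎

## 6. Proof of the Inequality (10)

Let $\lambda_0=1$ and $y\in Y$. We have $\Lambda J'(y)=0$ by (9d) and (9e), and $\ell(\delta_y\psi)=0$ by Lemma 7.1 below. So (12) gives $I_0'(y)=0$.

**The curve.** Let $q$ be the function $D^2\Psi$ belonging to the curve $a[\varepsilon y]$. Fix $\eta>0$ and put $\mathbf 1=(1,\dots,1)^\top$. By Lemma 4.1 there is a variation $w$ with

$$\delta_w\psi=-q-\eta\mathbf 1.\tag{15}$$

Consider the $\Omega$ equations

$$J\Big(a\Big[\varepsilon y+\tfrac12\varepsilon^2w+\sum_\omega\beta_\omega e_\omega\Big]\Big)-\varepsilon J'(y)=0\tag{16}$$

for $\beta\in\mathbb R^\Omega$. At $(\varepsilon,\beta)=(0,0)$ the left side and its $\varepsilon$-derivative vanish, and its Jacobian in $\beta$ is non-singular by (8b). The implicit function theorem gives a $C^2$ solution $\beta(\varepsilon)$ with $\beta(0)=\beta'(0)=0$.

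The arcs $a_\varepsilon$ so obtained form a curve with tangent $y$. The chain rule and (15) give

$$D^2\Psi=q+\delta_w\psi+\sum_\omega\beta_\omega''(0)\,\delta_{e_\omega}\psi=-\eta\mathbf 1+\sum_\omega\beta_\omega''(0)\,\delta_{e_\omega}\psi.\tag{17}$$

**The constraints.** We check that $a_\varepsilon$ satisfies (1) for small $\varepsilon>0$. Equation (1a) holds by construction. Since $J(a_\varepsilon)=\varepsilon J'(y)$, conditions (9d) and (9e) give (1d), and also (1c) for $\gamma\in A$. The other inequalities in (1c) are strict at $a_0$ and persist by continuity.

For (1b), choose an open neighborhood $V^\alpha$ of $S^\alpha$ on which $\delta_y\psi^\alpha\le0$ and all the $\delta_{e_\omega}\psi^\alpha$ vanish. By (17) and Taylor's formula, uniformly for $t\in V^\alpha$,

$$\Psi^\alpha_\varepsilon(t)=\psi^\alpha(t)+\varepsilon\,\delta_y\psi^\alpha(t)-\tfrac12\eta\varepsilon^2+o(\varepsilon^2).$$

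This is negative for small $\varepsilon>0$. On the compact set $T\setminus V^\alpha$ we have $\psi^\alpha(t)<0$, and this persists by uniform continuity.

**The cost.** It follows that $I_0(a_\varepsilon)\ge I_0(a_0)$ for small $\varepsilon>0$. Since $DI_0=I_0'(y)=0$, we get $D^2I_0\ge0$. Moreover $D^2J=0$ by (16). By (17), (4) and $\ell(\delta_{e_\omega}\psi)=0$, we have $\ell(D^2\Psi)=-\eta K\mathbf 1$. Thus (13) reads

$$Q(y)=D^2I_0-\eta K\mathbf 1\ \ge\ -\eta K\mathbf 1 .$$

Neither $Q(y)$ nor $K$ depends on $\eta$. Letting $\eta\to0$ proves (10). ∎

## 7. An Auxiliary Lemma

**Lemma 7.1.** *If $y\in Y$, then $\ell(\delta_y\psi)=0$.*

*Proof.* Fix $\alpha$ and write $h=\delta_y\psi^\alpha$. We show that $\int_T\mu_\alpha\dot h\,dt$ and $K^\alpha h(t^0)$ both vanish.

By (9b), at each $t$ either $h(t)=0$ or $\mu_\alpha$ is constant near $t$. In both cases, for $s$ near $t$,

$$\frac{\mu_\alpha(s)h(s)-\mu_\alpha(t)h(t)}{s-t}=\mu_\alpha(s)\,\frac{h(s)-h(t)}{s-t}.$$

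So the continuous function $\mu_\alpha h$ has derivative $\mu_\alpha\dot h$ at all but finitely many points. By (9a),

$$\int_T\mu_\alpha\dot h\,dt=\big[\mu_\alpha h\big]_{t^0}^{t^1}=0.$$

Now suppose $h(t^0)\ne0$. By (9a)–(9c), there is an interval $[t^0,\tau]$ with $\tau>t^0$ which misses $S^\alpha$ and on which $\mu_\alpha=0$. Take a $C^1$ function $\chi$ with $\chi(t^0)=1$ that vanishes outside this interval. Lemma 4.1 gives a variation $e$ with $\delta_e\psi^\alpha=\chi$ and with the other components of $\delta_e\psi$ zero. Both $e$ and $-e$ are admissible, so (6d) yields $0=\ell(\delta_e\psi)=K^\alpha$. Hence $K^\alpha h(t^0)=0$ in all cases. ∎

This completes the proof of Theorem 3.1.
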